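# Weak Signatures on an Uncertain Baseline: Limits of Cascade Detection

Claude

*Autonomous unpublished manuscript*

**Abstract**—An SI epidemic that raises one extra flag per infected node can be detected early when the rate of normal flags is known. We study the case where this rate is an arbitrary unknown function of node and time, with values in $[\mu,\mu+\beta]$ in units of the infection rate. On every network of maximum degree $\Delta$, no algorithm detects the epidemic within $N$ infections once $\beta$ exceeds a fixed power of $\Delta\log N$. On grids and sparse Erdős–Rényi graphs, polylogarithmic uncertainty therefore hides the entire outbreak. For fixed $\mu\ge1$ and $\beta$, we give matching bounds on two hub networks, with the source at the hub. On a star with $D$ leaves, the smallest detectable outbreak has order $D^{1-1/k}$, where the integer $k$ jumps as $\beta$ passes the largest zeros of Laguerre polynomials. If the leaves are extended to paths, the order is $\sqrt D$ for every $\beta\ge1$.

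**Index Terms**—Epidemic detection, robust hypothesis testing, lower bounds

## 1 Introduction

The normal activity of a networked device depends on its user, its software and the time of day. A monitor may know the range of this activity, but rarely its exact level. This is of little concern when malware has a strong signature. It becomes central when each infection leaves only one ordinary-looking alert, or *flag*.

Meirom, Caramanis, Mannor, Orda and Shakkottai [1] showed that one flag per node can reveal an epidemic. Their FlagCounter and Hub-FlagCounter algorithms sum flags over windows that follow the spread, and compare the sum with its normal mean. They take the normal rate to be constant and suggest that this is inessential. A known varying rate does only shift the threshold. We ask how far their results can be extended, by any algorithm, when the variation is unknown.

Two features of an epidemic resist imitation by a change of rates. Each node adds *exactly* one flag, so the excess is less variable than a Poisson count. Each extra flag also comes *after* that of the infecting neighbor, however short the delay.

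We quantify both features. Uncertainty polynomial in $\Delta\log N$ erases them for the first $N$ infections, on every network of maximum degree $\Delta$. With fixed uncertainty, both survive near a large hub. The first gives an infinite staircase of optimal exponents on the star. The second cuts this staircase off at its second step on the extended star of [1].

## 2 Prior and Related Work

Quickest inference of cascades has been studied when infected nodes switch between known signal distributions [2], [3]. For a single point process, changes can be detected against an unknown constant rate [4] or an unknown smooth rate [5]. These works look for a change in distribution or rate. In our problem, rate changes belong to the null hypothesis. We know of no earlier bounds for the model of [1] under such uncertainty.

The closest phenomenon is the *SNR wall* of Tandra and Sahai [6], where uncertainty about noise defeats detection regardless of sample size. It is also well known that contagion can be confounded with heterogeneity [7], [8]. In particular, Bartlett [7] observed that certain cluster processes are Poisson processes with random rates. No such exact identity holds here, and on the star no fixed uncertainty is a wall.

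Our analysis of the star uses the duality between moment matching and polynomial tests [9], [10]. The extended star uses the logarithmic cost of triangular truncation, witnessed by the Hilbert kernel, as in Kwapień and Pełczyński [11]. Standard Poisson identities are taken from [12].

## 3 The Model and Problem

Let $G$ be a graph on $n$ nodes. We scale time so that the infection rate is $\lambda=1$.

**Definition 1.** A *baseline* is a family $\Lambda$ of measurable functions $\Lambda_v:[0,\infty)\to[\mu,\mu+\beta]$. Under *normal behavior*, the nodes raise flags as independent Poisson processes with these rates.

**Definition 2.** In an *epidemic*, a source $i$ is infected at time $0$, and each infected node infects each susceptible neighbor at rate one. Each $v\ne i$ raises one additional flag at its infection time $T_v$. The normal flags are independent of the epidemic.

The baseline is fixed in advance and cannot react to the spread. The model of [1] is the case $\beta=0$.

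*The Testing Problem.* We use the testing sub-problem of [1]. The test is launched by a flag at $i$ at time $0$. That flag is present under both hypotheses, and we discard it. A detector knows $G,i,\mu,\beta$ and sees exact flag times. It raises an alarm at a possibly randomized stopping time $\sigma\le\infty$. Its errors are

$$e_I=\sup_\Lambda \mathbb P^\Lambda_{\rm normal}(\sigma<\infty),$$

$$e_{II}(N)=1-\inf_\Lambda \mathbb P^\Lambda_{\rm epidemic}\big(\sigma<\infty,\ |\{v:T_v\le\sigma\}|\le N\big).$$

Let $N^*$ be the least $N$ for which some detector has both errors at most $1/4$, with $N^*=\infty$ if there is none.

For lower bounds we may draw the baseline at random, with a different law under each hypothesis, provided it is independent of the real epidemic. The averaged errors are at most $e_I$ and $e_{II}(N)$.

## 4 A Masking Theorem

*Intuition.* Adding a flag amounts to differentiating a Poisson law with respect to its rate. The result is therefore close to a *signed* mixture of Poisson laws. Forcing two flags into a given order increases the size of this mixture only logarithmically in the time resolution. We then remove the signs by making the baseline random enough to absorb them.

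**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $G$ have maximum degree at most $\Delta$, where $\Delta\ge2$, and let $N\ge3$ and $\mu\ge0$. If*

$$\beta\ge(\Delta\log N)^C,$$

*then for every source and every detector, $e_I+e_{II}(N)\ge1-1/N$.*

Taking $N=n$ covers the two main topologies of [1], since a sparse Erdős–Rényi graph has maximum degree at most $\log n$ with high probability.

**Corollary 4.** *Let $d$ be fixed and $\beta\ge(\log n)^{2C}$. For large $n$, on the $d$-dimensional grid, and with high probability on $G(n,d/n)$, every detector has $e_I+e_{II}(n)\ge1-1/n$.*

The detector in this corollary may watch the whole outbreak. By contrast, with a known rate, the window argument of [1] on grids needs a number of infections only polynomial in $\mu$ and $\log n$.

Some growth of $\beta$ with $N$ is necessary in Theorem 3. To see this, replace the counts in FlagCounter by their parities.

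**Proposition 5.** *Suppose each node $v$ of a set $\mathcal S\not\ni i$ has a fixed window of length at most $w$ that contains $T_v$ with probability at least $1-\xi$. Let $F_v$ count the flags of $v$ in its window, and raise an alarm if $\sum_{v\in\mathcal S}(-1)^{F_v}<0$. Then, with $a=e^{-2(\mu+\beta)w}$,*

$$e_I\le e^{-|\mathcal S|a^2/2},\qquad e_{II}(n)\le4\xi+e^{-|\mathcal S|a^2/8}.$$

**Corollary 6.** *There is $c>0$ such that, for every large even $n$, some 3-regular graph on $n$ nodes has a source with $N^*\le n$ whenever $\mu+\beta\le c\log n$.*

Thus, over bounded-degree networks, Theorem 3 is tight up to the power of the logarithm.

## 5 Stars

Let the source be the hub of a star with $D$ leaves. Once $\beta\ge1$, a normal baseline can reproduce the expected count of every window in an epidemic with baseline $\mu$. The mean excess used by Hub-FlagCounter is then gone.

*Intuition.* Lower the rate of a leaf at time $s$ by $Ee^{-s}$, where $E$ is random. If $E$ had the moments of a unit exponential, this would cancel the extra flag to every order. But $E$ must lie in $[0,\beta]$, so only finitely many moments can be matched. The first unmatched moment determines the exponent.

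Set $b_0=0$. Let $b_{2j-1}$ be the largest zero of the Laguerre polynomial $\mathcal L_j$, and $b_{2j}$ the largest zero of the generalized Laguerre polynomial $\mathcal L_j^{(1)}$. These numbers increase, and $b_k\sim2k$ [13]. Define $k(\beta)$ to be the integer $k$ with $b_{k-1}\le\beta<b_k$.

**Theorem 7.** *Let $k=k(\beta)$. There are $c,C>0$, depending only on $\beta$, such that the following holds for all $\mu\ge1$. On the star with $D\ge C\mu^k$ leaves and source at the hub,*

$$c\,\mu D^{1-1/k}\le N^*\le C\mu D^{1-1/k}.$$

*If $D\le c\mu^k$, then $N^*=\infty$.*

The first steps of the staircase are as follows.

| $\beta$ | $[0,1)$ | $[1,2)$ | $[2,2+\sqrt2)$ | $[2+\sqrt2,3+\sqrt3)$ |
|---|---|---|---|---|
| Order of $N^*$ | $\mu$ | $\mu D^{1/2}$ | $\mu D^{2/3}$ | $\mu D^{3/4}$ |

*Algorithm.* The upper bound is attained by applying a polynomial of degree $k$ to each leaf's count before summing. It is constructed in Section 7.4.

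## 6 Extended Stars

Now attach $D$ paths, or *spokes*, of $\ell\ge2$ nodes each to the hub. The example in [1] has $D=\ell=\sqrt n$. Here the order of the flags becomes useful.

*Algorithm.* Divide $[0,t]$ into $M$ bins of length $w=t/M$. On each spoke, let $A_a$ and $B_a$ be the counts of the first and second node in bin $a$, each reduced by $\mu w$. Compute

$$Z=\sum_{a\ne b}\frac{A_aB_b}{b-a}.\tag{1}$$

Raise an alarm at time $t$ if the average of $Z$ over the spokes exceeds a threshold. Under any normal baseline, the mean of $Z$ is $O(w^2M)$. An epidemic adds a term of order $w^2M\log M$.

**Theorem 8.** *Let $k'=\min\{k(\beta),2\}$. There are $c,C>0$, depending only on $\beta$, such that for all $\mu\ge1$, $\ell\ge2$ and $D\ge C\mu^{k'}$, the extended star with source at the hub satisfies*

$$c\,\mu D^{1-1/k'}\le N^*\le C\mu D^{1-1/k'}.$$

On the network of [1] with fixed rates, the optimal outbreak size therefore jumps from $\Theta(1)$ to $\Theta(n^{1/4})$ at $\beta=1$. It keeps that order for every larger fixed $\beta$.

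## 7 Proof Details

### 7.1 The Masking Theorem

We may assume that $G$ is connected, since other components can have the same baseline under both hypotheses. Put $L=\lceil C_0\Delta\log N\rceil$, with $C_0$ a large absolute constant. It suffices to prove Theorem 3 for $\beta\ge L^{40}$.

Divide $(0,\infty)$ into *slots* of length $h=L^{-3}$. Divide each slot into $M=L^{23}$ *cells* of length $\delta=L^{-26}$. Call a quantity *negligible* if it is at most $L^{O(L)}2^{-L^2/2}$. For a measure, $\|\cdot\|$ is the total mass of its absolute value. At most $\Delta^{2(s-1)}$ connected sets of $s$ nodes contain a given node, as one sees by walking around a spanning tree.

A *group* $(S,I)$ consists of a connected set $S$ of $s\le L$ nodes and a cell $I$. A *perturbation* of the group is a real function supported on $S\times I$ and bounded in absolute value by $H=2L^{33}$.

A *type* $\theta=(r,\pi)$ consists of a vector $r\in\{-\Delta,\dots,\Delta\}^S$ and an ordering $\pi$ of $S$. A group has at most $L^{2s}$ types, and at most $L$ if $s=1$. For an integer $|j|\le\Delta$, let $\phi_j\le2/\delta$ be the probability density on $I$ proportional to $e^{-jt}$. Set

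$$g_\theta(t)=\mathbf 1\{t\text{ increases along }\pi\}\prod_{v\in S}\phi_{r_v}(t_v).$$

Let $P_\Lambda$ be the law of Poisson flags with rates $\Lambda$. Let $P_\Lambda\oplus g$ be the measure obtained by adding flags at the points $(v,t_v)$ and integrating against $g(t)\,dt$. Its norm is at most $\|g\|_1$.

**Lemma 9.** *For each group and type there is a finitely supported signed measure $\nu_\theta$ on perturbations such that, for every bounded $\Lambda\ge\beta/4$,*

$$\Big\|P_\Lambda\oplus g_\theta-\int P_{\Lambda+\eta}\,\nu_\theta(d\eta)\Big\|$$

*is negligible. Moreover, $\|\nu_\theta\|\le L^{3s}$. If $s=1$, then $\nu_\theta$ is a unit mass at zero plus a measure $\nu'_\theta$ of norm at most $L^{-4}$.*

**Proof.** First consider one node and a real function $\phi$ on $I$ with $|\phi|\le2/\delta$. The density of $P_{\Lambda+x\phi}$ with respect to $P_\Lambda$ is

$$R_x=e^{-x\int\phi}\prod_{\rm flags}(1+x\phi/\Lambda),\qquad\text{and}\qquad \mathbb E R_xR_y=\exp\Big(xy\int\phi^2/\Lambda\Big).$$

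By the Mecke formula [12], the derivative of $P_{\Lambda+x\phi}$ at zero is $P_\Lambda\oplus\phi-(\int\phi)P_\Lambda$. The second-moment identity, applied at the base rate $\Lambda+x\phi$, shows that the $j$th derivative has norm at most

$$\sqrt{j!}\,\big(32/(\delta\beta)\big)^{j/2}$$

as long as $\Lambda+x\phi\ge\beta/8$.

Put $J=L^2$ and $a=L^5$. Interpolate at the points $ja$, $|j|\le J$, and differentiate at zero. The resulting weights are $c_0=0$ and

$$c_j=\frac{(-1)^{j+1}(J!)^2}{ja\,(J-j)!\,(J+j)!}.$$

Since $|c_j|\le1/(a|j|)$, we have $\sum|c_j|\le L^{-4}$. Also $|ja\phi|\le H\le\beta/8$. The Lagrange remainder, applied to each bounded test function, gives

$$\Big\|P_\Lambda\oplus\phi-\Big(\int\phi\Big)P_\Lambda-\sum_jc_jP_{\Lambda+ja\phi}\Big\|\le a^{2J}\Big(\frac{32(2J+1)}{\delta\beta}\Big)^{J+1/2}\le2^{-L^2}.\tag{2}$$

This proves the case $s=1$.

For $s\ge2$, the order constraint is a product of $s-1$ factors $\chi((t_v-t_u)/\delta)$. Here $\chi$ has period two, and equals one on $(0,1)$ and zero on $(-1,0)$. Its $j$th Fourier coefficient is $O(1/(1+|j|))$. Truncate its Fourier series at frequency $2^{L^2}$. The root-mean-square error is $O(2^{-L^2/2})$, and the absolute values of the retained coefficients sum to $A=O(L^2)$.

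Replacing each factor by its truncation changes $g_\theta$ negligibly in integral norm. The result is a linear combination of products $\prod_v\phi_{r_v}(t_v)e^{\mathrm i\omega_vt_v}$, with total coefficient size at most $A^s$. For each product, the operation $\oplus$ factors over the nodes. Apply (2) to the real and imaginary parts of each factor. This gives a complex measure on perturbations, of norm at most $(4A)^s\le L^{3s}$, with negligible error. Its real part is $\nu_\theta$. □

*The random baseline.* For each group, independently sample a Poisson collection $Y_{S,I}$ of perturbations with intensity

$$\kappa_{S,I}=\begin{cases}L^3\sum_\theta|\nu'_\theta|,&s=1,\\ L^{-8s}\sum_\theta|\nu_\theta|,&s\ge2.\end{cases}$$

Let $\Lambda(Y)$ be $\mu+\beta/2$ plus the sum of all sampled perturbations, clipped to $[\mu,\mu+\beta]$.

Say that a member of $Y_{S,I}$ *covers* $(v,I)$ if $v\in S$. The number covering a given pair is Poisson, with mean at most

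$$1+\sum_{s\ge2}\Delta^{2(s-1)}L^{-3s}\le3/2.$$

Hence, among any $LM$ given pairs, the probability that some pair is covered at least $L$ times is at most

$$LM(3/2)^L/L!\le2^{-L}/8.\tag{3}$$

*Clusters.* Let $\mathcal F$ record the slot of every infection, and the orientation of every edge from its earlier to its later infected endpoint. A *cluster* is a connected component of the subgraph induced by the nodes infected in one slot.

The infection times have joint density

$$\prod_{v\ne i}|\{u\sim v:t_u<t_v\}|\;\exp\Big(-\sum_{\text{edges }uv}|t_u-t_v|\Big).$$

Given $\mathcal F$, the times in different clusters are therefore independent. A cluster $K$ has, on its slot, the density

$$f_K(t)\propto\prod_{v\in K}e^{-r_vt_v}\prod_{u\to v\text{ in }K}\mathbf 1\{t_u<t_v\},\tag{4}$$

where $r_v$ is the in-degree of $v$ minus its out-degree in $G$.

The *region* of $K$ is the product of $K$ with its slot. Let $Y_K$ consist of the collections $Y_{S,I}$ whose groups lie inside this region. The next lemma replaces the cluster's flags by a change in the law of $Y_K$.

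**Lemma 10.** *Fix $\mathcal F$ and a cluster $K$ of at most $L$ nodes. There is a new probability law for $Y_K$, depending only on $\mathcal F$ and $K$, with the following property. Fix all other perturbations so that at most $L$ of them cover each pair in the region. Then the following two records of flags in the region can be coupled to agree with probability at least $1-2^{-L}$:*

- *normal and epidemic flags, with the original law of $Y_K$;*
- *normal flags only, with the new law of $Y_K$.*

**Proof.** An *assignment* $\alpha$ gives each node of $K$ a cell of the slot, weakly increasing along oriented edges. Its groups are the connected components of the sets of nodes that share a cell. By (4), almost everywhere,

$$f_K=\sum_\alpha w_\alpha\prod_{(S,I)\text{ of }\alpha}\ \sum_\pi g_{(r|_S,\pi)},\tag{5}$$

where $\pi$ runs over the orderings of $S$ that respect the orientation. The weight $w_\alpha$ is proportional to $\prod_v\int_{\alpha(v)}e^{-r_vt}dt$. Since $L\Delta h\le1/L$, any two weights are within a factor of two. For injective $\alpha$, the weight is the conditional probability of that assignment. The total weight $w_0$ of injective assignments thus lies in $(0,1]$.

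Let $e_K$ count the orderings of $K$ that respect the orientation. There are $e_K\binom M{|K|}$ injective assignments. Every assignment is weakly increasing along one of these orderings. So at most $e_K\binom{|K|-1}m\binom M{|K|-m}$ assignments use exactly $|K|-m$ cells, and their total weight is at most $2w_0(2L^2/M)^m$. Each has at most $2m$ nodes in groups of size two or more. Consequently,

$$\sum_{\alpha\text{ not injective}}w_\alpha\prod_{(S,I)\text{ of }\alpha:\ |S|\ge2}L^{10|S|}\le2w_0\sum_{m\ge1}(2L^{22}/M)^m\le w_0/8.\tag{6}$$

For each group and type, define

$$W_\theta=\begin{cases}1+\sum_{\eta\in Y_{S,I}}\dfrac{d\nu'_\theta}{d\kappa_{S,I}}(\eta),&s=1,\\[2mm] \sum_{\eta\in Y_{S,I}}\dfrac{d\nu_\theta}{d\kappa_{S,I}}(\eta),&s\ge2.\end{cases}$$

Let $W$ be the right side of (5) with each $g_\theta$ replaced by $W_\theta$. Let $\mathcal A$ be the event that $Y_K$ covers no pair more than $L$ times.

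On $\mathcal A$, each singleton factor is within $L^{-2}$ of one, so their product lies in $[1/2,2]$. Every other factor has absolute value at most $s!\,L^{8s+1}\le L^{10s}$. By (6), $W\ge w_0/2-w_0/4>0$ on $\mathcal A$. We define the new law of $Y_K$ to have density proportional to $W\mathbf 1_{\mathcal A}$.

The groups of an assignment have independent Poisson collections. Applying the Mecke formula to each gives

$$\mathbb E\big[W\mathbf 1_{\mathcal A}P_{\Lambda(Y)}\big]=\mathbb E\int\mathbf 1_{\mathcal A}(Y_K+\zeta)\,P_{\Lambda(Y+\zeta)}\,\nu_K(d\zeta).\tag{7}$$

The expectations are over the original law of $Y_K$. The signed measure $\nu_K$ is (5) with each $g_\theta$ replaced by $\nu_\theta$. It inserts a collection $\zeta$ of perturbations, covering each pair at most once. The unit mass at zero of a singleton inserts nothing. Lemma 9 and (6) give $\|\nu_K\|\le3$.

Suppose $Y_K$ covers every pair fewer than $L$ times. Then the indicator on the right of (7) is one. Since $(2L+1)H\le\beta/4$, no clipping occurs in the region, and all rates there are at least $\beta/4$. The groups of an assignment have disjoint node sets, so Lemma 9 applies factor by factor. There are $L^{O(L)}$ terms. Hence the integral differs negligibly from $P_{\Lambda(Y)}\oplus f_K$.

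In the remaining case, the two differ by at most four in norm. By (3),

$$\big\|\mathbb E[W\mathbf 1_{\mathcal A}P_{\Lambda(Y)}]-\mathbb E[P_{\Lambda(Y)}\oplus f_K]\big\|\le2^{-L}.$$

Normalizing the first measure at most doubles this bound. A maximal coupling fails with probability half the norm of the difference. □

**Proof of Theorem 3.** Call a cluster *early* if at most $N$ nodes are infected when its slot begins. This is determined by $\mathcal F$. The first infected node of an early cluster has a neighbor infected before that slot. It is therefore a neighbor of one of the first $N$ infected nodes. There are at most $\Delta N$ such candidates, and so at most $\Delta N$ early clusters.

Realize the epidemic with independent Poisson clocks on directed edges, and apply the strong Markov property when a candidate $y$ is infected. If $y$ is the first node of a cluster larger than $L$, then some connected set of $L+1$ nodes containing $y$ has its other nodes infected within the next $h$ time units. Each of them needs a ring on an incoming edge. This has probability at most $\Delta^{2L}(\Delta h)^L\le2^{-L}$. Thus all early clusters have at most $L$ nodes, except with probability $\Delta N2^{-L}$.

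Under the epidemic hypothesis, use $\Lambda(Y)$ with the original law, independent of the epidemic. Under the normal hypothesis, first sample $\mathcal F$ from a fictitious epidemic that raises no flags. For each early cluster of at most $L$ nodes, independently give $Y_K$ the law of Lemma 10. Sample all remaining perturbations from their original law, and use the baseline $\Lambda(Y)$.

Couple the two experiments with the same $\mathcal F$ and the same remaining perturbations. Given these, the regions of the modified clusters are independent, and normal flags outside them can be taken to be identical. Apply Lemma 10 in each region. By (3), its hypothesis fails with probability at most $2^{-L}$ per region.

Except with probability $3\Delta N2^{-L}\le1/N$, the two records agree for as long as at most $N$ nodes are infected. On this event, a timely alarm in one experiment is a false alarm in the other. Hence $1-e_{II}(N)\le e_I+1/N$. □

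### 7.2 The Parity Test

**Proof of Proposition 5.** Under normal behavior, the signs are independent. Their means are $a_v=\exp(-2\int\Lambda_v)\ge a$, with the integral taken over the window of $v$. Hoeffding's inequality bounds $e_I$.

Given the infection times, the signs are still independent, and the mean at $v$ becomes $-a_v$ if its window contains $T_v$. By Markov's inequality, with probability at least $1-4\xi$ the missed nodes carry at most a quarter of $\sum a_v$. The conditional mean of the sum is then at most $-|\mathcal S|a/2$. Apply Hoeffding's inequality again. □

**Proof of Corollary 6.** In a uniform 3-regular graph with unit exponential edge weights, the passage time between two uniform nodes, minus $\log n$, converges in distribution [14]. So a window of some constant length $w$ around $\log n$ misses it with probability at most $1/100$. Fix a graph and source that do at least as well as this average. At least $4n/5$ nodes then have miss probability at most $1/20$. Apply Proposition 5 with $c=1/(8w)$, for which $|\mathcal S|a^2\ge4\sqrt n/5$. □

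### 7.3 Lower Bounds for Hubs

From now on, constants depend only on $\beta$. Put $m=\mu+\beta$.

**Lemma 11.** *Let $P$ be the Poisson law of rate $m$ on a finite union of bounded intervals. Suppose a point process law $Q$ satisfies, for all bounded $f$,*

$$e^{-m\int f}\,\mathbb E_Q\prod_{\rm flags}(1+f)=1+\sum_{j\ge1}\frac1{j!}\int u_jf^{\otimes j},\tag{8}$$

*with symmetric $u_j$. Then $\chi^2(Q\|P)=\sum_{j\ge1}\|u_j\|_2^2/(j!\,m^j)$ whenever this sum is finite.*

**Proof.** The multiple Wiener–Itô integrals $I_j$ under $P$ are orthogonal, with $\mathbb E I_j(u)^2=j!\,m^j\|u\|_2^2$. Also $e^{-m\int f}\prod(1+f)=\sum_jI_j(f^{\otimes j})/j!$; see [12]. So the measure with $P$-density $1+\sum_{j\ge1} I_j(u_j)/(j!\,m^j)$ has the same generating functional as $Q$, and equals $Q$. The formula follows by orthogonality. □

Under normal behavior, use the constant baseline $m$. The hub has this baseline under both hypotheses. We bound the divergence for one leaf or spoke observed on $[0,t]$.

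*The star.* We use Gauss and Gauss–Radau quadrature for the weight $e^{-x}$ on $[0,\infty)$ [15]. The first rule has as nodes the zeros of $\mathcal L_j$, and is exact through degree $2j-1$. The second has as nodes $0$ and the zeros of $\mathcal L^{(1)}_j$, and is exact through degree $2j$. Both have positive weights.

Since $\beta\ge b_{k-1}$, these rules give a random variable $E\in[0,\beta]$ with $\mathbb EE^j=j!$ for $j<k$. For $k=1$, take $E=0$. Under the epidemic, give each leaf the baseline $m-Ep(s)$, where $p(s)=e^{-s}$, using independent copies of $E$.

With $z=\int_0^tfp$, the left side of (8) is $(1+z)\mathbb Ee^{-Ez}$. Hence

$$u_j=(-1)^j\,\mathbb E[E^j-jE^{j-1}]\,p^{\otimes j}.$$

The coefficient vanishes for $1\le j<k$ and is always at most $(\beta+1)^j$ in absolute value. Since $\|p\|_2^2\le\min\{t,1\}$,

$$\chi^2\le C\big(\min\{t,1\}/\mu\big)^k.\tag{9}$$

*The extended star.* Let $t\le1$. Let $p_j$ be the $j$th factorial moment density of the infection points on one spoke during $[0,t]$. Where nonzero, it is a product of Gamma densities with integer shape and rate one, so $p_j\le1$. The number of points is dominated by a Poisson variable of mean $t$, so $\int p_j\le t^j$. Therefore $\|p_j\|_2\le t^{j/2}$.

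If $\beta<1$, use baseline $m$ under the epidemic. Then $u_j=p_j$. If $\beta\ge1$, use baseline $m-p_1$. Then $u_j$ is the symmetrization of

$$\sum_{a=0}^j\binom ja\,p_a\otimes(-p_1)^{\otimes(j-a)},$$

so $u_1=0$ and $\|u_j\|_2^2\le(4t)^j$. In both cases, (9) holds with $k'$ in place of $k$.

*From divergence to outbreak size.* We write the argument with $k$; for the extended star, read $k'$. Take $t=c\mu D^{-1/k}\le1$. The $D$ leaves or spokes are independent, so their joint divergence is $(1+\chi^2)^D-1$. For small $c$, the total variation distance on $[0,t]$ is at most $1/4$. A detector with $e_I\le1/4$ thus alarms by time $t$ with probability at most $1/2$ under the epidemic.

The number of infected neighbors of the hub at time $t$ is binomial, with mean at least $Dt/2$. If $Dt>32$, Chebyshev's inequality shows that it exceeds $Dt/4$ with probability greater than $3/4$. Hence $N^*>Dt/4$. If $Dt\le32$, use $N^*\ge1$. In either case $N^*\ge Dt/32$, which proves both lower bounds.

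Finally, (9) holds on the star for every $t$. If $D\le c\mu^k$, the total variation distance never exceeds $1/4$, and $N^*=\infty$. □

### 7.4 Upper Bound for Stars

Consider the quadrature rule above that is exact through degree $k$. Its largest node is $b_k$. Let $q(x)$ be the product of $(x-x_j)^2$ over its other nonzero nodes, multiplied by $x$ if $k$ is even. Then $q$ has degree $k-1$ and is nonnegative on $[0,\infty)$. The polynomial $(b_k-x)q(x)$ vanishes at every node, so its integral against $e^{-x}$ is zero.

Fix $b\in(\beta,b_k)$, and define

$$\gamma=(b_k-b)\int_0^\infty q(x)e^{-x}dx>0,\qquad V(x)=(b-x)q(x)+\gamma.$$

Then $V\ge\gamma$ on $[0,b]$ and $\int_0^\infty V(x)e^{-x}dx=0$. The polynomial

$$R(y)=\int_0^\infty V(y+x)e^{-x}dx=-e^y\int_0^yV(x)e^{-x}dx$$

has degree $k$ and satisfies

$$R\le0,\qquad R-R'=V\ge\gamma\qquad\text{on }[0,b].\tag{10}$$

Let $p=1-e^{-t}$. Take $t\le t_0(\beta)\le1$, small enough that $\beta t/p\le b$. Put $F(x)=R((mt-x)/p)$. Replace each power of $x$ in $F$ by the corresponding falling factorial. This gives a polynomial $U$ with $\mathbb EU(\mathrm{Poi}(x))=F(x)$.

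The detector applies $U$ to each leaf's count in $[0,t]$. It raises an alarm at time $t$ if the average exceeds $\gamma/2$.

If a leaf's normal count has mean $x$, then $y=(mt-x)/p$ lies in $[0,b]$. Under normal behavior, its statistic has mean $R(y)\le0$. Since $\mathbb EU(\mathrm{Poi}(x)+1)=F(x)+F'(x)$, the mean under the epidemic is

$$F(x)+pF'(x)=R(y)-R'(y)\ge\gamma.$$

The Charlier expansion gives $\mathbb EU(\mathrm{Poi}(x))^2=\sum_jx^jF^{(j)}(x)^2/j!$. As $x/p^2\le C\mu/t$, this is at most $C(\mu/t)^k$. The same expansion with $F+F'$ gives

$$p\,\mathbb EU(\mathrm{Poi}(x)+1)^2\le Cp\big[(\mu/t)^k+p^{-2}(\mu/t)^{k-1}\big]\le C(\mu/t)^k.$$

The leaves are independent. By Chebyshev's inequality, both testing errors are at most $C(\mu/t)^k/D$.

Take $t=C_1\mu D^{-1/k}$, with $C_1$ large enough to make these errors at most $1/8$. The assumption $D\ge C\mu^k$ ensures $t\le t_0$. The expected number of infections outside the hub by time $t$ is at most $Dt$. By Markov's inequality, at most $1+8Dt$ nodes are infected with probability at least $7/8$. This completes the proof of Theorem 7. □

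### 7.5 Upper Bound for Extended Stars

The expected number of infections outside the hub by time $t$ is again at most $Dt$. If $\beta<1$, apply the preceding detector to the hub's neighbors.

Let $\beta\ge1$ and $t\le1$, and use the statistic (1). Hilbert's inequality [16] states that

$$\Big|\sum_{a\ne b}\frac{x_ay_b}{b-a}\Big|\le\pi\|x\|_2\|y\|_2.$$

Put $\kappa=\pi(\beta^2+2\beta)$. Under normal behavior, $A_a$ and $B_b$ are independent, with means $x_a,y_b\in[0,\beta w]$. Hence $\mathbb EZ\le\kappa w^2M$.

Under the epidemic, let $T_1,T_2$ be the first two infection times on the spoke. Let $p_a,q_b\le w$ be the probabilities that they fall in bins $a$ and $b$, respectively. Then

$$\mathbb EA_aB_b=x_ay_b+x_aq_b+p_ay_b+\mathbb P(T_1\in\text{bin }a,\ T_2\in\text{bin }b).$$

By Hilbert's inequality, the first three terms contribute at least $-\kappa w^2M$ to $\mathbb EZ$. The pair $(T_1,T_2)$ has density $e^{-t_2}\mathbf 1\{t_1<t_2\}$. So the last term vanishes for $a>b$ and is at least $w^2/e$ for $a<b$. It contributes at least

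$$\frac{w^2}e\sum_{r=1}^{M-1}\frac{M-r}r\ge\frac{w^2M}e(\log M-1).$$

Choose $M=M(\beta)$ with $(\log M-1)/e\ge2\kappa+2$, and use the threshold $(\kappa+1)w^2M$. Under either hypothesis, the mean lies on the correct side of the threshold by at least $w^2M=t^2/M$.

Given the infection times, $A_a$ and $B_b$ are independent. Their conditional second moments are at most $C(\mu t+\mathbf 1\{T_1\le t\})$ and $C(\mu t+\mathbf 1\{T_2\le t\})$. Since $\mathbb P(T_1\le t)\le t$ and $\mathbb P(T_2\le t)\le t^2$, we get $\mathbb EZ^2\le C\mu^2t^2$. The same bound holds under normal behavior.

The spokes are independent, so both testing errors are at most $C\mu^2/(Dt^2)$. Take $t=C_1\mu/\sqrt D\le1$ and bound the outbreak size as before. This completes the proof of Theorem 8. □

## 8 Conclusion

Detection from one flag per node depends on how well normal activity is known. Polylogarithmic uncertainty in the flag rate hides an entire outbreak on any bounded-degree network. Fixed uncertainty does not hide an outbreak that starts at the hub of a large star. Once it reaches the infection rate, however, the cost of detection is polynomial in the degree, and a second hop caps the exponent at one half.

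We have not optimized the exponent in Theorem 3, and its baselines oscillate rapidly, so the theorem does not cover baselines known to be smooth. We also leave open whether a large constant $\beta$ already prevents detection forever on an infinite grid.
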